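# Sharp Bounds for the Dynamic S-Procedure on Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer apply their dynamic S-procedure to a directed ring of identical systems with uncertain link strengths in $[\alpha,\beta]$, where $0<\alpha<\beta$. They replace the Laplacian by its eigenvalues and cover these by the region between two circles. We ask what the resulting bound says about the energy gain of the ring itself. Suppose that the subsystem is stable throughout this region, and weight the node energies by the reciprocal link strengths. We prove that the best bound from dynamic scalings then lies between the worst-case gain over all ring sizes and $\sqrt2$ times this gain. The unweighted gain exceeds the bound by at most the factor $\sqrt{\beta/\alpha}$, and the eigenvalue prediction for the region by at most $2\sqrt{\beta/\alpha}$. All three constants are optimal. If the exact eigenvalue set of one ring size is used instead, the prediction can be too small by a factor that is exponential in the size.

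## 1. Introduction

Networks of identical linear systems are commonly analyzed one Laplacian eigenvalue at a time. For stability this reduction is exact (Fax and Murray, 2004). For the energy gain it is exact if the Laplacian is normal. Otherwise the usual estimate involves the condition number of an eigenvector matrix (Massioni and Verhaegen, 2009).

Holicki and Scherer (2022) use this reduction to illustrate their dynamic S-procedure on a directed ring with uncertain link strengths. The eigenvalues lie in a crescent between two tangent circles, and each circle receives its own dynamic scaling. They assert that the reduction also preserves the robust energy gain. However, unequal link strengths make the Laplacian non-normal, and we show that the assertion fails in general. This leaves open what their test certifies about the ring and how much it loses.

We answer both questions for link strengths in $[\alpha,\beta]$ and subsystems that are stable on the crescent. The test bounds a weighted gain of rings of every size. With scalings of unrestricted order, it overestimates the worst such gain by at most $\sqrt2$, and this constant is optimal. Here stability is assumed, and the terminal-cost condition that serves to certify it is not imposed. We also determine the optimal factors for the unweighted gain, and we show that the eigenvalue reduction at a fixed ring size can be exponentially wrong.

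The closest earlier results come from operator theory. They compare a function of an operator that satisfies two disk constraints with the maximum of the function on the intersection of the disks. Badea et al. (2009) obtained the constant $2+2/\sqrt3$. For our crescent, the solution of Crouzeix's conjecture gives $2$, both for scalar functions (Jin, 2026; Lorist and Schwenninger, 2026) and for matrix functions (OpenAI, 2026). Putinar and Tsikalas (2026) treat further intersections of two disks.

Together with duality, these results bound the loss of the test by $2$. We reach $\sqrt2$ by comparing with an actual network. The proof adapts the singular-vector and trace argument of OpenAI (2026). The new observation is that the kernel in this argument is the Gram kernel of the eigenvectors at a junction between weak and strong links.

Our lower bounds draw on the weighted shifts of Tsikalas (2022), on the wide-annulus limit of Pascoe (2025), and on the resolvent growth of bidiagonal matrices (Trefethen et al., 2001). The optimality of $\sqrt2$ also needs an upper estimate that holds for every pattern of link strengths.

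*Outline.* Section 2 introduces the network and the test. Section 3 contains the main result. Section 4 treats the unweighted gain, a lossless case and rings of fixed size. Section 5 returns to the original example, and Section 6 concludes. The longer proofs are in the appendix.

*Notation.* Inner products are linear in the first argument. For a rational matrix $F$ and an operator $L$ whose spectrum contains no pole of $F$, we define $F(L)$ entrywise. Thus $F(L)(r\otimes\xi)=r\otimes F(v)\xi$ if $Lr=vr$. We put $F^\sharp(v):=F(\bar v)^*$, so that $F(L)^*=F^\sharp(L^*)$. Frequencies $\omega$ range over $\mathbb R\cup\{\infty\}$.

## 2. Preliminaries

Fix $0<\alpha<\beta$. For real matrices and $j\in\mathbb Z/N\mathbb Z$ with $N\ge2$, consider

$$\begin{pmatrix}\dot x_j\\ z_j\\ e_j\end{pmatrix}=\begin{pmatrix}A&B&B_2\\ C&D&D_{12}\\ C_2&D_{21}&D_{22}\end{pmatrix}\begin{pmatrix}x_j\\ w_j\\ d_j\end{pmatrix},\qquad w_j=a_j(z_j-z_{j+1}),\tag{1}$$

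where $z_j,w_j\in\mathbb R^k$ and the constants $a_j\in[\alpha,\beta]$ are uncertain. With $\Lambda:=\operatorname{diag}(a_j)$ and $(Sz)_j:=z_{j+1}$, the Laplacian and its weighted version are

$$\mathcal L(a):=\Lambda(I-S),\qquad \hat{\mathcal L}(a):=\Lambda^{1/2}(I-S)\Lambda^{1/2}=\Lambda^{-1/2}\mathcal L(a)\Lambda^{1/2}.$$

We also use these formulas on $\ell^2(\mathbb Z)$ and then speak of a *chain*.

The eigenvalues of a ring are the solutions of $\prod_j(1-v/a_j)=1$. Let $\mathbf v_N$ be the set of all of them for $a\in[\alpha,\beta]^N$. For $v\neq0$ and $x>0$ we have

$$|1-v/x|^2-1=\frac{|v|^2}{x}\Big(\frac1x-2\operatorname{Re}\frac1v\Big).\tag{2}$$

Hence $\mathbf v_N$ lies in the crescent

$$\mathbf v:=\{v\in\mathbb C:\ |v-\beta|\le\beta,\ |v-\alpha|\ge\alpha\}.$$

The eigenvalues $x(1-e^{2\pi il/N})$ of the uniform rings, with $x\in[\alpha,\beta]$ and $N$ arbitrary, are dense in $\mathbf v$.

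**Definition 1.** The subsystem in (1) is *admissible* on a compact set $\Omega\ni0$ if $I-vD$ is invertible and $A+Bv(I-vD)^{-1}C$ is Hurwitz for all $v\in\Omega$.

Let $G=(G_{ij})$ be the transfer matrix from $(w,d)$ to $(z,e)$, evaluated at $i\omega$, and put

$$F_\omega(v):=G_{22}+G_{21}v(I-vG_{11})^{-1}G_{12}.$$

Admissibility implies that the inverse exists on $\Omega$. If $\Omega\supset\mathbf v_N$, triangularizing the Laplacian shows that the ring is well-posed and stable. Its frequency response is $F_\omega(\mathcal L(a))$. We compare the gains

$$\gamma_N:=\sup_{a\in[\alpha,\beta]^N,\ \omega}\|F_\omega(\mathcal L(a))\|,\qquad \gamma_{\rm net}:=\sup_N\gamma_N,$$

$$\gamma_{\rm w}:=\sup_{N,\,a,\,\omega}\|F_\omega(\hat{\mathcal L}(a))\|,\qquad \gamma_{\rm eig}(\Omega):=\sup_{v\in\Omega,\ \omega}\|F_\omega(v)\|.$$

In $\gamma_{\rm w}$, the energies of $d_j$ and $e_j$ carry the weight $1/a_j$. These weights form the left null vector of $\mathcal L(a)$. Uniform rings have normal Laplacians, so admissibility on $\mathbf v$ gives

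$$\gamma_{\rm eig}(\mathbf v)\le\min\{\gamma_{\rm net},\gamma_{\rm w}\}.\tag{3}$$

The two circles correspond to the matrices

$$P_1:=\begin{pmatrix}0&\beta\\ \beta&-1\end{pmatrix},\qquad P_2:=\begin{pmatrix}0&-\alpha\\ -\alpha&1\end{pmatrix}.$$

A dynamic scaling has the form $\psi^*M\psi$, with a stable real rational filter $\psi$ and a real symmetric matrix $M$, and is positive definite at all frequencies. Let $\gamma_{\rm S}$ be the infimum of all $\gamma>0$ for which two such scalings satisfy

$$|e|^2-\gamma^2|d|^2+\sum_{l=1}^2\begin{pmatrix}z\\ w\end{pmatrix}^{*}\big(P_l\otimes\psi(i\omega)^*M_l\psi(i\omega)\big)\begin{pmatrix}z\\ w\end{pmatrix}<0\tag{4}$$

for all $\omega$ and all complex $(w,d)\ne0$, where $(z,e)=G(w,d)$.

By the KYP lemma, this is the performance test of Holicki and Scherer (2022) without the inequality that couples the Lyapunov matrix to the terminal cost. Adding that inequality can only increase the bound. Our lower estimates for $\gamma_{\rm S}$ therefore apply to their full test as well. Our upper estimates concern $\gamma_{\rm S}$ only.

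**Lemma 2.** *Let the subsystem be admissible on $\mathbf v$. If a bounded Hilbert space operator $L$ with spectrum in $\mathbf v$ satisfies*

$$\alpha(L+L^*)\preceq L^*L\preceq\beta(L+L^*),\tag{5}$$

*then $\|F_\omega(L)\|\le\gamma_{\rm S}$ for all $\omega$. In particular, $\gamma_{\rm w}\le\gamma_{\rm S}$.*

**Proof.** Tensor (4) with the identity and insert $w=(L\otimes I)z$. By (5), both terms of the sum are nonnegative, so $|e|\le\gamma|d|$. For $L=\hat{\mathcal L}(a)$ and $E:=(I-S)\Lambda^{1/2}$, we have $L+L^*=E^*E$ and $L^*L=E^*\Lambda E$. This gives (5). ∎

## 3. Main Result

Put

$$c:=\tfrac14\big(\tfrac1\alpha+\tfrac1\beta\big),\qquad h:=\tfrac14\big(\tfrac1\alpha-\tfrac1\beta\big).$$

The substitution $v=1/(c+u)$ maps the strip $|\operatorname{Re}u|\le h$ onto $\mathbf v\setminus\{0\}$. In this section we write $f(u):=F(1/(c+u))$, and likewise $f_\omega$. Let $\mathcal U$ be the set of all complex square matrices $U$, of any size, with $-2hI\prec U+U^*\prec2hI$. A separation argument of a standard type (Dullerud and Paganini, 2000) gives a converse to Lemma 2.

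**Lemma 3.** *If the subsystem is admissible on $\mathbf v$, then $\gamma_{\rm S}\le\sup_{\omega,\ U\in\mathcal U}\|f_\omega(U)\|$.*

To compare an arbitrary $U\in\mathcal U$ with a network, we use the *junction*. This is the chain with $a_j=\alpha$ for $j<0$ and $a_j=\beta$ for $j\ge0$. Denote its weighted Laplacian by $L_0$.

For $|\operatorname{Re}u|<h$ and $v=1/(c+u)$, identity (2) gives $|1-v/\beta|<1<|1-v/\alpha|$. Hence

$$r_j(u):=a_j^{-1/2}\,v^{-1}(1-v/a_j)^j,\qquad j\in\mathbb Z,$$

defines a vector in $\ell^2(\mathbb Z)$, and $L_0r(u)=v\,r(u)$. Summing two geometric series yields

$$\langle r(u),r(u')\rangle=\frac1{2h+u+\bar u'}+\frac1{2h-u-\bar u'}=\int_{\mathbb R}e^{-2h|t|}e^{t(u+\bar u')}\,dt=:\kappa(u,u').\tag{6}$$

The two fractions also describe the inverses of the Lyapunov operators of $hI+U$ and $hI-U$. The inequalities defining $\mathcal U$ make these operators accretive, which leads to the following estimate.

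**Theorem 4.** *Let $F$ be a rational matrix without poles in $\mathbf v$, and let $U\in\mathcal U$. Then*

$$\|f(U)\|\le\sqrt2\,\max\{\|F(L_0)\|,\ \|F(L_0^*)\|\}.\tag{7}$$

The same proof gives

$$\|f(U)\|\le2\max_{v\in\mathbf v}\|F(v)\|,\tag{8}$$

which is a known special case of the complete Crouzeix inequality (OpenAI, 2026).

A *two-segment ring* consists of one block of links of strength $\alpha$ followed by one block of strength $\beta$. Let $\gamma_{\rm two}$ be defined like $\gamma_{\rm w}$, but over two-segment rings only.

**Theorem 5.** *Every subsystem that is admissible on $\mathbf v$ satisfies*

$$\gamma_{\rm two}\le\gamma_{\rm w}\le\gamma_{\rm S}\le\sqrt2\,\gamma_{\rm two}.\tag{9}$$

*For all $0<\alpha<\beta$, the supremum of $\gamma_{\rm S}/\gamma_{\rm w}$ over these subsystems equals $\sqrt2$.*

Here and below, suprema of ratios range over subsystems of all dimensions with nonzero gain. By (9), two-segment rings come within $\sqrt2$ of the worst pattern of link strengths. The second statement shows that richer filters cannot remove the loss. Its proof uses static subsystems with two-dimensional $d$ and $e$ and with large $k$.

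## 4. Variations

### 4.1 The Unweighted Gain

**Theorem 6.** *Every subsystem that is admissible on $\mathbf v$ satisfies*

$$\gamma_{\rm eig}(\mathbf v)\le\gamma_{\rm net}\le\sqrt{\beta/\alpha}\;\gamma_{\rm S}\le2\sqrt{\beta/\alpha}\;\gamma_{\rm eig}(\mathbf v).\tag{10}$$

*The supremum of $\gamma_{\rm net}/\gamma_{\rm eig}(\mathbf v)$ over these subsystems equals $2\sqrt{\beta/\alpha}$, so the last two inequalities are sharp. If $d$ and $e$ are scalar, then also $\gamma_{\rm S}\le\sqrt2\,\gamma_{\rm net}$.*

Thus $\gamma_{\rm S}$ need not bound the ordinary energy gain, and $\sqrt{\beta/\alpha}$ is the smallest universal correction. The factor $2\sqrt{\beta/\alpha}$ tends to $2$ as $\beta\downarrow\alpha$, although the eigenvalue reduction is exact for $\beta=\alpha$. The nearly extremal subsystems and ring sizes depend on the interval.

### 4.2 A Lossless Case

**Theorem 7.** *Let the subsystem be admissible on $\mathbf v$, and let all eigenvalues of $D$ lie on the same side of the strip $|\operatorname{Re}s-c|\le h$. This holds, for example, if $D=0$ or $k=1$. Then*

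$$\gamma_{\rm eig}(\mathbf v)=\gamma_{\rm w}=\gamma_{\rm S}.$$

*The supremum of $\gamma_{\rm net}/\gamma_{\rm S}$ still equals $\sqrt{\beta/\alpha}$ over the admissible subsystems with $D=0$.*

The loss in Theorem 5 therefore requires a direct feedthrough with eigenvalues on both sides of the strip.

### 4.3 Rings of Fixed Size

The crescent accounts for rings of all sizes, whereas the reduction asserted by Holicki and Scherer uses only $\mathbf v_N$. Let $K_N$ be the supremum of $\gamma_N/\gamma_{\rm eig}(\mathbf v_N)$ over all subsystems that are admissible on $\mathbf v_N$. For $\lambda\in[2\alpha,2\beta]$ with $\lambda>\beta$, put

$$\rho_+(\lambda):=\log\Big(\frac\lambda\alpha-1\Big),\qquad \rho_-(\lambda):=-\log\Big(\frac\lambda\beta-1\Big),\qquad \rho(\lambda):=\frac{\rho_+(\lambda)\rho_-(\lambda)}{\rho_+(\lambda)+\rho_-(\lambda)}.$$

**Theorem 8.** *There is a constant $C_0>0$, depending only on $\alpha$ and $\beta$, such that*

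$$K_N\ge\frac{(\beta/\alpha)^{N/2}}{C_0N}\quad\text{for all }N\ge2.$$

*If $\beta<2\alpha$ and $\rho_*:=\max_{\lambda\in[2\alpha,2\beta]}\rho(\lambda)$, then*

$$\frac{e^{\rho_*N}}{C_0N}\le K_N\le C_0N\,e^{\rho_*N}.$$

*Both lower bounds remain valid if only subsystems with $D=0$ are allowed.*

Enlarging $\mathbf v_N$ to the crescent thus reduces the worst error from exponential in $N$ to a constant.

## 5. Example

Holicki and Scherer take $N=20$ and $[\alpha,\beta]=[3/4,1]$. Their matrix $D$ has the eigenvalues $0$ and $10$, which lie on opposite sides of the strip. They report robust stability on $\mathbf v$ and the bound $0.572$. We take these numerical findings as given.

By Lemma 2, the value $0.572$ bounds the weighted gain for every ring size. For the ordinary gain, Theorem 6 guarantees $0.572\sqrt{4/3}\approx0.66$. We do not claim that their particular network exceeds $0.572$.

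For other subsystems on the same ring, the reduction fails by a wide margin. Take ten links of strength $3/4$ followed by ten of strength $1$. Then $7/4$ is an eigenvalue, and formula (A.6) below shows that its spectral projector $E$ satisfies

$$\|E\|=\frac{6\sqrt2}{49}\Big(\big(\tfrac43\big)^{10}-\big(\tfrac34\big)^{10}\Big)>3.$$

By (A.5) with $\theta=1/4$, the half-strip $\operatorname{Re}v>5/4$, $|\operatorname{Im}v|<1/40$ meets $\mathbf v_{20}$ only in $[3/2,2]$. Runge's theorem provides polynomials that tend to $1$ near this interval and to $-1$ near the rest of $\mathbf v_{20}$. Their values at the Laplacian tend to $2E-I$. Lemma 10 then gives $K_{20}\ge2\|E\|-1>5$.

## 6. Conclusion

For subsystems that are stable on the crescent, dynamic scalings determine the worst weighted gain over all directed rings up to the optimal factor $\sqrt2$. They certify the ordinary gain after multiplication by $\sqrt{\beta/\alpha}$. We leave open whether the bound $\sqrt2$ persists under the terminal-cost condition, and what the optimal bound on $\gamma_{\rm S}/\gamma_{\rm net}$ is.

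## Appendix A. Auxiliary Results and Technical Proofs

### A.1 Upper Bounds

**Lemma 9.** *The Laplacian of every chain has its spectrum in $\mathbf v$. If $F$ is a rational matrix without poles in $\mathbf v$, then $\|F(\mathcal L(a))\|$ has the same supremum over chains as over rings, and so does $\|F(\hat{\mathcal L}(a))\|$. Moreover, $\|F(L_0)\|$ and $\|F(L_0^*)\|$ are at most the supremum of $\|F(\hat{\mathcal L}(a))\|$ over two-segment rings.*

**Proof.** For $p\notin\mathbf v$, write

$$\mathcal L(a)-pI=\Lambda(Q-S),\qquad Q:=\operatorname{diag}(q_j),\quad q_j:=1-p/a_j.\tag{A.1}$$

By (2), either $\|Q\|<1$ or $\|Q^{-1}\|<1$, uniformly over all rings and chains. Thus $(Q-S)^{-1}$ has a uniformly convergent Neumann series.

By partial fractions, $F(\mathcal L(a))$ and $F(\hat{\mathcal L}(a))$ are uniform limits of band operators

$$\sum_{|l|\le n}\operatorname{diag}_j\big(C_l(a_{j-n},\dots,a_{j+n})\big)\,S^l,$$

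where the functions $C_l$ are the same for all rings and chains. It suffices to compare these band operators.

A finitely supported test vector for a chain fits into a long ring with the same local pattern. Conversely, repeat a test vector for a ring over many periods of the corresponding periodic chain. The two ends contribute a bounded error, which vanishes after normalization.

Finally, reversing the indices turns $L_0^*$ into the weighted Laplacian of the mirrored junction. Every finite piece of either junction occurs in a two-segment ring. ∎

**Proof of Theorem 4 and of (8).** Suppose that $\mu\ge0$ satisfies

$$\sum_{j,l}\kappa(u_j,u_l)\langle f(u_j)\xi_j,f(u_l)\xi_l\rangle\le\mu^2\sum_{j,l}\kappa(u_j,u_l)\langle\xi_j,\xi_l\rangle\tag{A.2}$$

for all finite families of points $u_j$ in the open strip and vectors $\xi_j$. Suppose that the same holds for $f^\sharp$. We show that $\|f(U)\|\le\sqrt2\mu$.

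By continuity, we may assume that $U=\sum_ju_jE_j$ is diagonalizable, with spectral projectors $E_j$. Define

$$\Psi(Z):=\int_{\mathbb R}e^{-2h|t|}e^{tU}Ze^{tU^*}dt=\sum_{j,l}\kappa(u_j,u_l)E_jZE_l^*,\qquad [Z,Z']:=\operatorname{tr}\big(Z'\Psi(Z)\big).$$

For Hermitian $Z$ we have $\Psi(Z)=Z_++Z_-$, where the Hermitian matrices $Z_\pm$ solve $(hI\pm U)Z_\pm+Z_\pm(hI\pm U)^*=Z$. Hence

$$[Z,Z]=\sum_\pm\operatorname{tr}\big(Z_\pm(2hI\pm(U+U^*))Z_\pm\big)\ge0.\tag{A.3}$$

Assume $\sigma:=\|f(U)\|>0$, and take unit vectors with $f(U)x=\sigma y$ and $f(U)^*y=\sigma x$. View $x$ and $y$ as matrices whose row index belongs to the space of $U$, and put $X:=xx^*$ and $Y:=yy^*$. The first equation then reads $\sigma E_jy=E_jx\,f(u_j)^\top$.

For an arbitrary vector $\eta$, apply (A.2) with $\xi_j:=(\eta^*E_jx)^\top$. This gives

$$\sigma^2\Psi(Y)\preceq\mu^2\Psi(X).$$

The same argument for $f^\sharp$ and $U^*$ gives $\sigma^2\Psi^*(X)\preceq\mu^2\Psi^*(Y)$, where $\Psi^*$ is the adjoint of $\Psi$ for the trace inner product. Pairing these inequalities with $Y$ and $X$, respectively, yields

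$$\sigma^2[Y,Y]\le\mu^2[X,Y],\qquad \sigma^2[X,X]\le\mu^2[X,Y].$$

The integral formula shows that $[X,X]>0$ and $[Y,X]\ge0$. In particular, $[X,Y]>0$. Now (A.3) for $Z=X-Y$ implies

$$[X,Y]\le[X,X]+[Y,Y]\le2\mu^2\sigma^{-2}[X,Y],$$

so $\sigma\le\sqrt2\mu$.

To obtain (7), apply $F(L_0)$ to $\sum_jr(u_j)\otimes\xi_j$. By (6), this proves (A.2) for $f$ with $\mu=\|F(L_0)\|$. In the same way, (A.2) holds for $f^\sharp$ with $\mu=\|F^\sharp(L_0)\|=\|F(L_0^*)\|$.

To obtain (8), replace $e^{-2h|t|}$ in (6) by $1/(2\cosh2ht)$. The result is a multiple of $\sec(\pi(u+\bar u')/4h)$, the Szegő kernel of the strip. By Pick's theorem, (A.2) holds for this kernel with $\mu=\max_{\mathbf v}\|F\|$. The ratio of the two weights lies in $[1,2]$. Therefore (A.2) holds for $\kappa$, and for both $f$ and $f^\sharp$, with $\mu=\sqrt2\max_{\mathbf v}\|F\|$. ∎

**Proof of Lemma 3.** Let $\gamma_0$ denote the supremum, which is finite by (8). Fix $\gamma>\gamma_0$ and a frequency. Suppose that no Hermitian positive semidefinite matrices satisfy (4) at this frequency in place of the two scalings.

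Separate the convex set of the resulting quadratic forms from the negative definite ones. This gives finitely many pairs $(w_l,d_l)$, not all zero, over which each of these forms has a nonnegative sum. Let $\mathbf w,\mathbf d,\mathbf z,\mathbf e$ be the matrices with rows $w_l^\top,d_l^\top,z_l^\top,e_l^\top$. Using Frobenius norms, we get

$$\|\mathbf e\|\ge\gamma\|\mathbf d\|,\qquad \beta^{-1}\mathbf w^*\mathbf w\preceq\mathbf w^*\mathbf z+\mathbf z^*\mathbf w\preceq\alpha^{-1}\mathbf w^*\mathbf w.$$

Append the rows $\varepsilon I_k$ to $\mathbf w$, the rows $\varepsilon cI_k$ to $\mathbf z$, and zero rows to $\mathbf d$ and $\mathbf e$. The matrix inequalities become strict, and the new matrix $\mathbf w_\varepsilon$ has full column rank.

The equation $U\mathbf w_\varepsilon=\mathbf z_\varepsilon-c\,\mathbf w_\varepsilon$ defines $U$ on the range of $\mathbf w_\varepsilon$. With respect to this range and its orthogonal complement, complete it to

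$$U=\begin{pmatrix}U_{11}&-U_{21}^*\\ U_{21}&0\end{pmatrix}\in\mathcal U.$$

Then $\mathbf w_\varepsilon=L\mathbf z_\varepsilon$ for $L:=(cI+U)^{-1}$, and the subsystem equations hold up to $O(\varepsilon)$. By (8), the matrices $L$ and $(I-L\otimes G_{11})^{-1}$ are bounded independently of $\varepsilon$.

Letting $\varepsilon\to0$, we obtain $\|\mathbf e\|\le\gamma_0\|\mathbf d\|$ and $\|\mathbf w\|\le\mathrm{const}\cdot\|\mathbf d\|$. This forces $\mathbf d=0$ and $\mathbf w=0$, a contradiction.

Thus (4) is solvable at each frequency. By strictness, the solutions can be taken positive definite and remain valid at nearby frequencies. A partition of unity on $\mathbb R\cup\{\infty\}$ gives continuous solutions $N_1(\omega),N_2(\omega)$, which we average with $\overline{N_1(-\omega)},\overline{N_2(-\omega)}$.

Approximate these uniformly by Hermitian trigonometric polynomials in $q=(1-i\omega)/(1+i\omega)$ with real coefficients. Such polynomials have the form $\psi^*M_l\psi$ with $\psi=(I,qI,\dots,q^\nu I)^\top$. Hence $\gamma_{\rm S}\le\gamma$. ∎

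### A.2 Tools for the Lower Bounds

**Lemma 10.** *Let $\Omega$ be $\mathbf v$ or $\mathbf v_N$, and let $F$ be a complex scalar rational function without poles in $\Omega$.*

*(a) There is a static subsystem, admissible on $\Omega$, for which $F_\omega$ equals $\operatorname{diag}(F,F^\sharp)$ up to a constant unitary similarity.*

*(b) If $F$ is a polynomial and $\varepsilon>0$, there is an admissible subsystem with $D=0$ that has this response at $\omega=0$ and satisfies $\gamma_{\rm eig}(\Omega)\le\max_\Omega|F|+\varepsilon$.*

**Proof.** Write $F=F_1+iF_2$ with real rational $F_1,F_2$. The matrix

$$\tilde F:=\begin{pmatrix}F_1&-F_2\\ F_2&F_1\end{pmatrix}$$

is unitarily similar to $\operatorname{diag}(F,F^\sharp)$. A minimal real realization $\tilde F(v)=D_{22}+D_{21}v(I-vD)^{-1}D_{12}$ proves (a).

For a polynomial, this $D$ is nilpotent. Filter $w$ by $1/(s+1)$ and $e$ by $\delta/(s+\delta)$. The new subsystem has no feedthrough and is stable for every $v$. Its response is $\frac{\delta}{\delta+i\omega}\tilde F\big(\frac v{1+i\omega}\big)$, so a small $\delta>0$ proves (b). ∎

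The second diagonal entry changes none of the network or eigenvalue gains, because the Laplacians are real and $\Omega$ is symmetric about the real axis.

Let $\mathcal F$ be the span of the functions $1/(p-u)$ with $|\operatorname{Re}p|>h$. On the strip, each $f\in\mathcal F$ has the form $f(u)=\int\check f(t)e^{tu}dt$. For $1/(p-u)$, the kernel $\check f$ is $e^{-pt}1_{t>0}$ if $\operatorname{Re}p>h$ and $-e^{-pt}1_{t<0}$ if $\operatorname{Re}p<-h$. By uniqueness of the Laplace transform, these kernels span a dense subspace of $L^1(e^{h|t|}dt)$.

Call $U$ an *$h$-generator* if it generates a strongly continuous group with $\|e^{tU}\|\le e^{h|t|}$. Then $f(U)=\int\check f(t)e^{tU}dt$. Points of the strip are examples. For real $\phi$ with $|\phi'|\le h$, another example is $U_\phi$ on $L^2(\mathbb R)$, defined by

$$(e^{tU_\phi}\eta)(\tau):=e^{\phi(\tau)-\phi(\tau-t)}\eta(\tau-t).$$

Let $\ell>0$, $R:=e^{h\ell}$ and $g(u)=\sum_{j\in\mathbb Z}g_je^{j\ell u}$ with $\sum|g_j|R^{|j|}<\infty$. The kernel of $g(u)\cdot n\int_0^{1/n}e^{tu}dt$ lies in $L^1(e^{h|t|}dt)$. Approximate it within $1/n$ by the kernel of some $f_n\in\mathcal F$. For every $h$-generator $U$, we then have

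$$\|f_n(U)\|\le e^{h/n}\|g(U)\|+1/n,\qquad f_n(U)\to g(U)\ \text{strongly}.\tag{A.4}$$

The next lemma shows that every chain behaves like some $U_\phi$ near the cusp $v=0$.

**Lemma 11.** *For $f\in\mathcal F$ and $T>0$, put $\Phi_T(v):=f(1/v-c-iT)$. Given a chain $a$, divide $\mathbb R$ into intervals $I_j=[\tau_j,\tau_{j+1})$ of length $1/(a_jT^2)$, with $\tau_0=0$. Let $\phi(0)=0$ and $\phi'=1/(2a_j)-c$ on $I_j$. Let the isometry $J:\ell^2(\mathbb Z)\to L^2(\mathbb R)$ map the $j$-th unit vector to $e^{-iT\tau_j}|I_j|^{-1/2}1_{I_j}$. Then $\Phi_T$ has no poles in $\mathbf v$, and*

$$\|J\,\Phi_T(\hat{\mathcal L}(a))\,J^*-f(U_\phi)\|=O(1/T)\quad\text{as }T\to\infty,$$

*uniformly in $a$.*

**Proof.** It suffices to treat $f(u)=1/(p-u)$. With $\zeta:=p+c+iT$, we have $\Phi_T(v)=\zeta^{-1}+\zeta^{-2}(v-\zeta^{-1})^{-1}$, and $\zeta^{-1}\notin\mathbf v$. As in (A.1), with $q_j:=1-1/(a_j\zeta)$,

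$$\Phi_T(\hat{\mathcal L}(a))=\zeta^{-1}I+\zeta^{-2}\Lambda^{-1/2}(Q-S)^{-1}\Lambda^{-1/2}.$$

The first term is $O(1/T)$. By the Neumann series, the nonzero entries of $(Q-S)^{-1}$ in position $(j,l)$ are

$$\prod_{n=j}^{l}q_n^{-1}\quad(l\ge j,\ \operatorname{Re}p<-h),\qquad -\prod_{n=l+1}^{j-1}q_n\quad(l<j,\ \operatorname{Re}p>h).$$

Taylor expansion gives, uniformly in $a$,

$$\log q_n=\big(iT+\phi'|_{I_n}-p\big)|I_n|+O(T^{-3}),\qquad \frac{\zeta^{-2}}{\sqrt{a_ja_l}}=-\big(1+O(1/T)\big)\sqrt{|I_j||I_l|}.$$

For $(\tau,\tau')\in I_j\times I_l$, the products have $O(1+T^2|\tau-\tau'|)$ factors. After conjugation by $J$, the second term therefore has the integral kernel

$$\check f(\tau-\tau')\,e^{\phi(\tau)-\phi(\tau')}\,\exp\!\big(O((1+|\tau-\tau'|)/T)\big)$$

on all cells with $j\ne l$. Without the last factor, this is the kernel of $f(U_\phi)$, whose modulus is at most $e^{-(|\operatorname{Re}p|-h)|\tau-\tau'|}$. Young's inequality bounds the resulting error by $O(1/T)$. On the diagonal cells both kernels are bounded, so these cells contribute $O(T^{-2})$. ∎

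### A.3 Proofs of the Network Theorems

**Proof of Theorem 5.** The inequalities (9) follow from Lemmas 2, 3 and 9 and Theorem 4. For sharpness, fix $\varepsilon>0$.

*Step 1: the function.* There is a real finite Blaschke product $b(s)=\sum_{j\ge1}b_js^j$ with $\max_j|b_j|\le\varepsilon$. To see this, start from $b(s)=s$ and let $m(s):=(s-\frac12)/(1-\frac s2)$, whose coefficients have modulus at most $3/4$. The coefficients of $b(s)m(s^n)$ are bounded by

$$\tfrac34\max_l\sum_{j\equiv l\ (\mathrm{mod}\ n)}|b_j|,$$

which tends to $\frac34\max_j|b_j|$ as $n\to\infty$. Finitely many such multiplications suffice. We put

$$g(u):=b(e^{\ell u}/R)+b(e^{-\ell u}/R),\qquad R=e^{h\ell}.$$

*Step 2: for large $\ell$, we have $\|g(U_\phi)\|\le\sqrt2+2\varepsilon$ for every $\phi$ with $|\phi'|\le h$.* Decompose $L^2(\mathbb R)$ into the fibers $\ell^2(\tau+\ell\mathbb Z)$. On each fiber, $e^{\pm\ell U_\phi}/R$ are weighted shifts in opposite directions. On each edge of $\mathbb Z$, their two weights are at most $1$ and have product $R^{-2}$.

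Set the smaller weight on each edge to zero, breaking ties arbitrarily. This changes $g(U_\phi)$ by at most $2R^{-1}\sum_jj|b_j|$, which is at most $\varepsilon$ for large $\ell$.

Every edge is now oriented, and the edges split into maximal directed paths. Each vertex is interior to one path, or initial for two, or final for two. The modified operator is the sum, over the paths, of $b$ applied to the weighted shift along the path.

By von Neumann's inequality, each summand $\Gamma$ is a contraction. Since $b(0)=0$, it has the form

$$\Gamma=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{pmatrix}:\ (\text{initial vertex},\text{interior})\to(\text{interior},\text{final vertex}),$$

where some blocks may be absent. The entry $\Gamma_{21}$ is one coefficient $b_j$ times a product of weights, so $|\Gamma_{21}|\le\varepsilon$.

Distribute the coordinate at each initial or final vertex over its two paths with the factor $1/\sqrt2$, which preserves the norm. The norm of the sum is then at most the supremum of the norms of

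$$\begin{pmatrix}\sqrt2\,\Gamma_{11}&\Gamma_{12}\\ 2\Gamma_{21}&\sqrt2\,\Gamma_{22}\end{pmatrix}=\Gamma+(\sqrt2-1)\begin{pmatrix}\Gamma_{11}&0\\0&\Gamma_{22}\end{pmatrix}+\begin{pmatrix}0&0\\ \Gamma_{21}&0\end{pmatrix}.$$

Each of these norms is at most $\sqrt2+\varepsilon$.

*Step 3: for large $\ell$, another $h$-generator satisfies $\|g(U)\|\ge2-\varepsilon$.* The real Blaschke product $b(s)/s$ has an orthogonal realization $O:\mathbb C\oplus\mathcal K\to\mathcal K\oplus\mathbb C$, which maps input and state to next state and output. Let

$$\mathcal H:=\mathbb Cx\oplus\mathcal K_1\oplus\mathcal K_2\oplus\mathbb Cy$$

with unit vectors $x,y$ and two copies of $\mathcal K$. For $l=1,2$, let $O_l$ act as $O$ from $\mathbb Cx\oplus\mathcal K_l$ to $\mathcal K_l\oplus\mathbb Cy$, and as zero on the orthogonal complement. Then $\langle O_l^jx,y\rangle=b_j$, and hence

$$\langle b(O_l)x,y\rangle=\sum_jb_j^2=1.$$

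The operator $W:=O_1+O_2^*$ is unitary. Let $H$ equal $h$ on $\mathbb Cx\oplus\mathcal K_1$ and $-h$ on its orthogonal complement. Then $Z:=We^{\ell H}$ satisfies

$$Z/R=O_1+R^{-2}O_2^*,\qquad Z^{-1}/R=O_2+R^{-2}O_1^*.$$

On $L^2([0,\ell];\mathcal H)$, let $U:=H-\partial_\tau$ with the boundary condition $\eta(0)=W\eta(\ell)$. The derivative is skew-adjoint, so $U$ is an $h$-generator. Following the transport for one period shows that $e^{\ell U}$ is multiplication by $e^{\tau H}Ze^{-\tau H}$. Letting $\tau\to0$, we get

$$\|g(U)\|\ge\|b(Z/R)+b(Z^{-1}/R)\|.$$

As $\ell\to\infty$, the right-hand side tends to $\|b(O_1)+b(O_2)\|\ge2$.

*Step 4: the subsystem.* Fix $\ell$ as in Steps 2 and 3. By (A.4), some $f\in\mathcal F$ satisfies

$$\|f(U)\|\ge2-2\varepsilon,\qquad \sup_\phi\|f(U_\phi)\|\le\sqrt2+3\varepsilon.$$

Realize the corresponding $\Phi_T$ by Lemma 10(a). For large $T$, Lemmas 9 and 11 give $\gamma_{\rm w}\le\sqrt2+4\varepsilon$.

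The operator $L:=((c+iT)I+U)^{-1}$ is bounded and has its spectrum in $\mathbf v$. It satisfies $L+L^*=2L^*(cI+H)L$, which implies (5). Since $\Phi_T(L)=f(U)$, Lemma 2 gives $\gamma_{\rm S}\ge2-2\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. ∎

**Proof of Theorem 6.** The similarity $\Lambda^{1/2}$ gives $\gamma_{\rm net}\le\sqrt{\beta/\alpha}\,\gamma_{\rm w}$. Together with (3), (8) and Lemmas 2 and 3, this proves (10).

Let $d$ and $e$ be scalar, and put $V:=F_\omega(\mathcal L(a))$. The squared norm of $\Lambda^{-1/2}V\Lambda^{1/2}$ is the spectral radius of $V^*\Lambda^{-1}V\Lambda$, so it is at most $\|V\|\,\|\Lambda^{-1}V\Lambda\|$. The transpose of $\Lambda^{-1}V\Lambda$ is $F_\omega(\Lambda(I-S^\top))$, which is the response of the reversed ring. Hence $\gamma_{\rm w}\le\gamma_{\rm net}$, and (9) gives $\gamma_{\rm S}\le\sqrt2\,\gamma_{\rm net}$.

For sharpness, take $g(u):=(e^{\ell u}+e^{-\ell u})/R$, which satisfies $|g|\le1+R^{-2}$ on the strip. Let $a(\tau)$ be $2\ell$-periodic, equal to $\alpha$ on $[0,\ell)$ and to $\beta$ on $[\ell,2\ell)$. Let $\phi'=1/(2a)-c$ and $\phi(0)=0$. Thus $\phi$ rises from $0$ to $h\ell$ and falls back in each period.

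For $0<\delta<\ell$, put $\mathcal E:=\bigcup_{j=1}^M(2j\ell,2j\ell+\delta)$. Let $\eta$ and $\eta'$ be the normalized indicator functions of $\mathcal E$ and $\mathcal E-\ell$. For either sign, the definition of $U_\phi$ gives

$$\big\langle a^{1/2}R^{-1}e^{\pm\ell U_\phi}a^{-1/2}\eta,\ \eta'\big\rangle\ge\sqrt{\beta/\alpha}\;e^{-2h\delta}(1-1/M).$$

Given $\varepsilon>0$, choose $\ell$ and $M$ large and $\delta$ small. By (A.4), some $f\in\mathcal F$ satisfies $|f|\le1+\varepsilon$ on the strip and

$$\big|\big\langle a^{1/2}f(U_\phi)a^{-1/2}\eta,\ \eta'\big\rangle\big|\ge2\sqrt{\beta/\alpha}-\varepsilon.$$

In Lemma 11, choose $a_j:=a(\tau_j)$ recursively for $j\ge0$, and $a_j:=\beta$ for $j<0$. The isometry $J$ intertwines $\Lambda$ with multiplication by the step function that equals $a_j$ on $I_j$. As $T\to\infty$, these step functions converge to $a$ almost everywhere on $\tau>0$, and the associated functions $\phi$ converge locally uniformly there.

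By dominated convergence and Lemmas 9 and 11, the subsystem realizing $\Phi_T$ satisfies $\gamma_{\rm net}\ge2\sqrt{\beta/\alpha}-2\varepsilon$ for large $T$. It also satisfies $\gamma_{\rm eig}(\mathbf v)\le1+\varepsilon$. ∎

**Proof of Theorem 7.** By admissibility, the eigenvalues of $G_{11}(i\omega)$ avoid the strip $|\operatorname{Re}s-c|\le h$. By continuity in $\omega$, they all lie on the same side as those of $D$. Hence

$$f_\omega(u)=G_{22}+G_{21}\big((c+u)I-G_{11}\big)^{-1}G_{12}$$

is bounded and holomorphic on $\operatorname{Re}u\ge-h$ or on $\operatorname{Re}u\le h$. Von Neumann's inequality for this half-plane gives $\|f_\omega(U)\|\le\gamma_{\rm eig}(\mathbf v)$ for all $U\in\mathcal U$. The equalities follow from (3) and Lemmas 2 and 3.

For the last claim, repeat the preceding sharpness proof with $g(u):=e^{-\ell u}/R$. This yields the factor $\sqrt{\beta/\alpha}$. The kernels in (A.4) can now be supported on $t<0$, so $\Phi_T$ has no poles in the disk $|v-\beta|\le\beta$. Fix a ring that nearly attains the factor, approximate $\Phi_T$ by its Taylor polynomials at $\beta$, and apply Lemma 10(b). ∎

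**Proof of Theorem 8.** *Lower bounds.* For every $\theta>0$, we have

$$\mathbf v_N\cap\{\operatorname{Re}v>\beta+\theta,\ 0<|\operatorname{Im}v|<2\theta/N\}=\emptyset.\tag{A.5}$$

Indeed, in the upper half-strip each $v-a_j$ has argument in $(0,2/N)$. Their product is then not real, which contradicts the eigenvalue equation. The lower half-strip follows by symmetry.

Fix $\lambda\in(2\alpha,2\beta)$ with $\lambda>\beta$, and put $\theta:=(\lambda-\beta)/2$ and $p:=\lambda+i\theta/N$. By (A.5), the function

$$F(v):=\frac{\theta/N}{v-p}$$

has modulus at most $1$ on $\mathbf v_N$, and $p$ lies in the unbounded component of the complement of $\mathbf v_N$. Runge's theorem and Lemma 10(b) give $K_N\ge\|F(\mathcal L(a))\|$ for every $a$, using only subsystems with $D=0$.

Abbreviate $\rho_\pm:=\rho_\pm(\lambda)$ and let $n:=\lfloor N\rho_-/(\rho_++\rho_-)\rfloor$. Take $a_j=\alpha$ for $1\le j\le n$ and $a_j=\beta$ otherwise. By (A.1), the entry $(n+1,N)$ of $(\mathcal L(a)-pI)^{-1}$ is

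$$\frac{q_1\cdots q_n}{a_N(q_1\cdots q_N-1)}.$$

We have $\lambda/a_j-1\le|q_j|\le(\lambda/a_j-1)(1+1/N)$. Hence $|q_1\cdots q_N|\le3$ and $|q_1\cdots q_n|\ge e^{N\rho(\lambda)-\rho_+}$. This gives

$$K_N\ge\frac{\theta e^{-\rho_+}}{4\beta N}\,e^{N\rho(\lambda)}.$$

For $\lambda=\alpha+\beta$ we have $\rho(\lambda)=\frac12\log(\beta/\alpha)$, which proves the first claim. If $\beta<2\alpha$, we may instead take a maximizer of $\rho$.

*Upper bound.* Let $\beta<2\alpha$, so that $\mathbf v\cap[\alpha,\beta]=\emptyset$. For $v\in\mathbf v$ and a probability measure $\nu$ on $[\alpha,\beta]$, the integral $\int(x-v)^{-1}d\nu(x)$ is nonzero, since the real or imaginary part of its integrand has constant sign. By compactness, its modulus is at least some $c_0>0$.

Consequently, $|\sum_j(a_j-v)^{-1}|\ge c_0N$ at every eigenvalue $v$. Differentiating the eigenvalue equation shows that all eigenvalues are simple. With $z_1:=1$ and $z_{j+1}:=(1-v/a_j)z_j$, the spectral projector is

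$$E_v=\frac{z\,y^\top}{\sum_j(a_j-v)^{-1}},\qquad y_j:=\frac1{(a_j-v)z_j}.\tag{A.6}$$

Thus $\|E_v\|\le\mathrm{const}\cdot\max_j|z_j|/\min_j|z_j|\le\mathrm{const}\cdot e^\Sigma$, where $\Sigma$ is the sum of the positive parts of the numbers $\log|1-v/a_j|$. By the eigenvalue equation, $\Sigma$ is also the sum of their negative parts.

For $v=0$ we have $\Sigma=0$. Otherwise put $\lambda:=1/\operatorname{Re}(1/v)\in[2\alpha,2\beta]$. Since $|v|\le\lambda$, identity (2) shows that $|1-v/a_j|$ lies between $1$ and $\lambda/a_j-1$. If $n$ of the logarithms are positive, it follows that

$$\Sigma\le\min\{n\rho_+(\lambda),\ (N-n)\rho_-(\lambda)\}\le N\rho_*.$$

The upper bound now follows from $F_\omega(\mathcal L(a))=\sum_vE_v\otimes F_\omega(v)$. ∎
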